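# Interior penalty estimates for control constrained linear-quadratic problems: a short proof by monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a linear-quadratic optimal control problem with nonnegative controls, continuous matrix coefficients, a positive definite control weight and a convex state cost. The constraint is penalized by a separable convex barrier whose slope tends to $-\infty$ at zero. Alvarez, Bolte, Bonnans and Silva bounded the resulting error by that of a family of finite dimensional problems. We give a short self-contained proof of their theorem from one monotonicity inequality.

Strict complementarity is not needed for the estimates of the control in $L^s$, of the state and adjoint state in $W^{1,s}$ ($1\le s\le\infty$), or of the cost. Nor is it needed for the convergence of the controls in $W^{1,s}$, $s<\infty$, which holds when the control weight and the input matrix are Lipschitz and the linear cost coefficient is in $L^s$. Under strict complementarity at almost every time and a curvature condition on the barrier, the argument also gives their asymptotic expansion.

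**Key-words:** Optimal control, interior penalty, monotonicity, error estimates, asymptotic expansions.

## 1 Introduction

An interior-point method replaces inequality constraints by a barrier of small weight $\varepsilon$. In finite dimension, the behavior of the penalized solutions as $\varepsilon\downarrow0$ is classical (see the survey [7]). Optimal control brings an additional difficulty. When a constraint becomes active or inactive, the control and its multiplier vanish together, so that the solutions are in general not differentiable at $\varepsilon=0$.

For ordinary differential equations, Bonnans and Guilbaud [3] studied the convergence of the logarithmic penalty, and Weiser [13] obtained a uniform bound of order $\sqrt\varepsilon$ for a primal-dual method. Alvarez, Bolte, Bonnans and Silva [1] treated linear-quadratic problems with a general class of barriers. Their main theorem [1, Theorem 13] bounds the error in Lebesgue and Sobolev norms by the error of a stationary problem, in which the adjoint state is frozen at its optimal value. It assumes strict complementarity at all but finitely many times, and it is accompanied by an expansion [1, Theorem 14]. All our references to [1] are to the research report version.

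Bonnans and Silva extended these results to semilinear elliptic equations [4], and used duality to estimate the error of the logarithmic barrier in stochastic problems [5]. Convergence results covering nonlinear and state constrained problems are given by Malisani [10] and by Azmi and De Marchi [2].

The only proof of the theorem of [1] that we know is the original one. It stratifies the projection onto the orthant and proves that the derivatives of the penalized projections converge on the open strata. It then shows that the optimality system is strictly differentiable with an invertible derivative, and applies a restoration theorem.

The proof below uses none of these steps. We compare the penalized control directly with the solution of the frozen problem. Both involve the same barrier with the same weight, so the barrier terms have a favorable sign and can be discarded. This gives the error estimates in a few lines (Lemma 4). Written at two nearby times, the same inequality gives the convergence of the derivatives of the controls. We thus obtain every assertion of [1, Theorem 13], without strict complementarity and without any condition on the second derivative of the barrier (Theorem 5). These two hypotheses enter only in the expansion (Theorem 6). For the logarithmic penalty, we recover the rate $\sqrt\varepsilon$ in $L^\infty$ and, under a transversality condition, the rate $\varepsilon|\log\varepsilon|$ in $L^1$.

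The ingredients have precedents. The frozen problem and the form of the expansion are from [1]. The $L^2$ step of Lemma 4 is a variant of the residual error bound for strongly monotone variational inequalities (Pang [12]). Passing from $L^2$ to $L^\infty$ through the pointwise optimality condition is customary in stability analysis (see Dontchev and Hager [6]), as is comparison with an intermediate control in discretization theory (Meyer and Rösch [11]). Deducing time regularity from the stability of the pointwise problem goes back at least to Hager [8]. Our passage from weak to strong convergence of derivatives is akin to the continuity arguments for hysteresis operators (Krejčí [9]). No result of these papers is used in the proofs.

Section 2 states the problem and Section 3 treats its finite dimensional counterpart. Section 4 contains the main results, and Section 5 specializes them to the logarithmic penalty.

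## 2 Problem statement and preliminaries

Fix $T>0$. The norms of $L^s(0,T)$ and $W^{1,s}(0,T)$ are written $\|\cdot\|_s$ and $\|\cdot\|_{1,s}$, and $\langle h,k\rangle:=\int_0^T h\cdot k\,dt$. Coordinates carry upper indices, and $\mathbf 1$ is the vector of ones. The letter $c$ stands for positive constants independent of $\varepsilon$ and $t$. Limits and Landau symbols refer to $\varepsilon\downarrow0$ unless stated otherwise.

Let $A,B,C,R$ be continuous matrix functions on $[0,T]$, of sizes $n\times n$, $n\times m$, $n\times n$ and $m\times m$. Assume that $R_t$ is symmetric positive definite, and fix $\alpha>0$ with $R_t\succeq\alpha I$ for all $t$. Assume that $C_t$ and the $n\times n$ matrix $M$ are symmetric positive semidefinite. Let $\psi,\varphi\in L^1$ and let $\bar y$ be continuous. A control $u\in L^2$ has a state $y=y[u]$, an adjoint state $p=p[u]$ and a cost, defined by

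$$
\begin{aligned}
\dot y&=Ay+Bu+\psi, & y(0)&=y^{\rm in},\\
-\dot p&=A^\top p+C(y-\bar y)+\varphi, & p(T)&=My(T),
\end{aligned}
$$

$$
J_0(u):=\int_0^T\Big(\tfrac12u^\top Ru+\tfrac12(y-\bar y)^\top C(y-\bar y)+\varphi\cdot(y-\bar y)\Big)dt+\tfrac12y(T)^\top My(T).
$$

The maps $y[\cdot]$ and $p[\cdot]$ are affine. Their linear parts $\sigma[h]$ and $\varsigma[h]$ solve

$$
\dot\sigma=A\sigma+Bh,\quad\sigma(0)=0;\qquad-\dot\varsigma=A^\top\varsigma+C\sigma,\quad\varsigma(T)=M\sigma(T).
$$

Set $Kh:=B^\top\varsigma[h]$. By Gronwall's lemma, for $s\in[1,\infty]$,

$$
\|\sigma[h]\|_{1,s}+\|\varsigma[h]\|_{1,s}\le c\|Bh\|_s,\qquad\|Kh\|_\infty\le c\|Bh\|_1. \tag{1}
$$

Integrating the derivative of $\varsigma[h]\cdot\sigma[k]$ gives

$$
\langle Kh,k\rangle=\langle C\sigma[h],\sigma[k]\rangle+\sigma[h](T)^\top M\sigma[k](T), \tag{2}
$$

so $K$ is symmetric and positive semidefinite on $L^2$. The same computation with $p[u]\cdot\sigma[h]$ yields

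$$
J_0(u+h)-J_0(u)=\langle Ru+B^\top p[u],h\rangle+\tfrac12\langle(R+K)h,h\rangle. \tag{3}
$$

The barrier is $L(x):=\sum_{i=1}^m\ell(x^i)$. Here $\ell:\mathbb R_+\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, finite and differentiable on $(0,\infty)$, and

$$
\lim_{r\downarrow0}\ell'(r)=-\infty. \tag{4}
$$

Being convex, $L$ has an affine minorant. For $\varepsilon\ge0$, with the convention $0L=0$, consider

$$
\text{Min }\ J_\varepsilon(u):=J_0(u)+\varepsilon\int_0^TL(u)\,dt\quad\text{over }\ \mathcal U_+:=L^2(0,T;\mathbb R^m_+). \tag{$\mathcal{CP}_\varepsilon$}
$$

The function $J_\varepsilon$ is strongly convex and finite at $u\equiv\mathbf 1$. It is lower semicontinuous by Fatou's lemma, applied to $L$ minus an affine minorant. Hence it has a unique minimizer $u_\varepsilon$ on the closed convex set $\mathcal U_+$. We write $y_\varepsilon:=y[u_\varepsilon]$ and $p_\varepsilon:=p[u_\varepsilon]$.

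The hypotheses of this section are in force throughout the paper.

## 3 The penalized problem in finite dimension

For $\varepsilon\ge0$, a symmetric matrix $R\succeq\alpha I$ and $b\in\mathbb R^m$, let $x=\pi_\varepsilon(R,b)$ be the unique minimizer on $\mathbb R^m_+$ of

$$
f_\varepsilon(x):=\tfrac12x^\top Rx+b\cdot x+\varepsilon L(x).
$$

We call $\mu:=Rx+b$ its *multiplier*. If $\varepsilon>0$, all coordinates of $x$ are positive, since by (4) a small increase of a zero coordinate would lower $f_\varepsilon$. The first order conditions are therefore

$$
\mu^i=-\varepsilon\ell'(x^i)\quad\text{if }\varepsilon>0;\qquad x^i\ge0,\ \ \mu^i\ge0,\ \ x^i\mu^i=0\quad\text{if }\varepsilon=0. \tag{5}
$$

**Lemma 1 (Monotonicity).** *Let $\varepsilon\ge0$, and let $x=\pi_\varepsilon(R,b)$ and $x'=\pi_\varepsilon(R',b')$ have multipliers $\mu$ and $\mu'$. Then*

$$
(x-x')\cdot(\mu-\mu')\le0. \tag{6}
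$$

*Consequently $\alpha|x-x'|\le|(R-R')x'+b-b'|$, and $\pi_\varepsilon$ is continuous.*

*Proof.* For $\varepsilon>0$, (6) holds because $\ell'$ is nondecreasing. For $\varepsilon=0$, its left side equals $-x\cdot\mu'-x'\cdot\mu\le0$. The second assertion follows on inserting $\mu-\mu'=R(x-x')+(R-R')x'+b-b'$ in (6). □

**Lemma 2 (Convergence).** *We have $\pi_\varepsilon\to\pi_0$ uniformly on compact sets of data $(R,b)$.*

*Proof.* Put $x_\varepsilon:=\pi_\varepsilon(R,b)$. On a compact set of data $x_0$ is bounded, so the affine minorant gives $-L(x_\varepsilon)\le c(1+|x_\varepsilon-x_0|^2)$. Let $\delta\in(0,1]$. By the optimality of $x_0$, and then by $f_\varepsilon(x_\varepsilon)\le f_\varepsilon(x_0+\delta\mathbf 1)$,

$$
\tfrac\alpha2|x_\varepsilon-x_0|^2\le f_0(x_\varepsilon)-f_0(x_0)\le c\delta+\varepsilon L(x_0+\delta\mathbf 1)+c\varepsilon\big(1+|x_\varepsilon-x_0|^2\big).
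$$

For fixed $\delta$, the quantity $L(x_0+\delta\mathbf 1)$ is uniformly bounded. Absorb the last square in the left side, let $\varepsilon\downarrow0$, and then let $\delta\downarrow0$. □

The link with $(\mathcal{CP}_\varepsilon)$ is the usual minimum principle, which has a direct proof here.

**Proposition 3 (Minimum principle).** *For every $\varepsilon\ge0$, the control $u_\varepsilon$ has the continuous representative $u_\varepsilon(t)=\pi_\varepsilon(R_t,B_t^\top p_\varepsilon(t))$.*

*Proof.* Let $f^t$ be the function $f_\varepsilon$ with data $(R_t,B_t^\top p_\varepsilon(t))$. Its minimizer $v(t)$ is continuous in $t$ by Lemma 1. By (3) and the convexity of $f^t$, for $\tau\in(0,1)$,

$$
0\le\frac{J_\varepsilon(u_\varepsilon+\tau(v-u_\varepsilon))-J_\varepsilon(u_\varepsilon)}{\tau}\le\int_0^T\big(f^t(v(t))-f^t(u_\varepsilon(t))\big)dt+\frac\tau2\langle K(v-u_\varepsilon),v-u_\varepsilon\rangle.
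$$

Letting $\tau\downarrow0$ shows that the integral is nonnegative. Its integrand is negative wherever $u_\varepsilon(t)\ne v(t)$ and zero elsewhere. Thus $u_\varepsilon=v$ almost everywhere. □

## 4 Main results

Freeze the adjoint state at $p_0$ and set $v_\varepsilon(t):=\pi_\varepsilon(R_t,B_t^\top p_0(t))$. The error $e_\varepsilon:=u_\varepsilon-u_0$ splits as

$$
e_\varepsilon=d_\varepsilon+w_\varepsilon,\qquad d_\varepsilon:=v_\varepsilon-u_0,\qquad w_\varepsilon:=u_\varepsilon-v_\varepsilon.
$$

The *stationary error* $d_\varepsilon$ is the function denoted $\Phi_\varepsilon(q_0)-\Phi_0(q_0)$ in [1], where $q_0=-R^{-1}B^\top p_0$. By Lemma 2 and Proposition 3, $\|d_\varepsilon\|_\infty\to0$.

The multipliers of $u_\varepsilon$ and $v_\varepsilon$ are $\mu_\varepsilon:=Ru_\varepsilon+B^\top p_\varepsilon$ and $\lambda_\varepsilon:=Rv_\varepsilon+B^\top p_0$. Their difference is

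$$
\mu_\varepsilon-\lambda_\varepsilon=Rw_\varepsilon+Ke_\varepsilon. \tag{7}
$$

**Lemma 4 (Comparison with the frozen problem).** *For every $\varepsilon>0$,*

$$
\alpha\|w_\varepsilon\|_\infty\le\|Ke_\varepsilon\|_\infty\le c\|Bd_\varepsilon\|_1.
$$

*Proof.* By (6) and (7), at every time,

$$
\alpha|w_\varepsilon|^2\le-w_\varepsilon\cdot Ke_\varepsilon.
$$

This gives the first inequality. Integrating it and using $\langle Kw_\varepsilon,w_\varepsilon\rangle\ge0$, we get $\alpha\|w_\varepsilon\|_2^2\le-\langle Kd_\varepsilon,w_\varepsilon\rangle$. Hence $\|w_\varepsilon\|_2\le c\|Bd_\varepsilon\|_1$ by (1). A second use of (1) gives

$$
\|Ke_\varepsilon\|_\infty\le c\big(\|Bd_\varepsilon\|_1+\|w_\varepsilon\|_2\big)\le c\|Bd_\varepsilon\|_1.\qquad\square
$$

**Theorem 5 (Error estimates).** *Under the hypotheses of Section 2, the following hold.*

(i) *For all $\varepsilon>0$ and $s\in[1,\infty]$,*

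$$
\|u_\varepsilon-u_0\|_s+\|y_\varepsilon-y_0\|_{1,s}+\|p_\varepsilon-p_0\|_{1,s}\le c\|d_\varepsilon\|_s.
$$

*Conversely, $\|d_\varepsilon\|_s\le c\|u_\varepsilon-u_0\|_s$.*

(ii) *The cost satisfies $|J_0(u_\varepsilon)-J_0(u_0)|=O(\|d_\varepsilon\|_1)$.*

(iii) *Let $s\in[1,\infty)$. If $R$ and $B$ are Lipschitz and $\varphi\in L^s$, then $u_\varepsilon\to u_0$ in $W^{1,s}$.*

*Proof.* (i) By Lemma 4 and (1), the norm $\|e_\varepsilon-d_\varepsilon\|_\infty=\|w_\varepsilon\|_\infty$ is bounded both by $c\|d_\varepsilon\|_1$ and by $c\|e_\varepsilon\|_1$. Thus $\|e_\varepsilon\|_s$ and $\|d_\varepsilon\|_s$ are comparable. Now apply (1) to $y_\varepsilon-y_0=\sigma[e_\varepsilon]$ and $p_\varepsilon-p_0=\varsigma[e_\varepsilon]$.

(ii) By (3) and (1), $|J_0(u_\varepsilon)-J_0(u_0)|\le c(1+\|e_\varepsilon\|_\infty)\|e_\varepsilon\|_1$. The claim follows from (i).

(iii) Let $\varepsilon\ge0$. Lemma 1, applied at two times $t$ and $t'$, gives

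$$
\alpha|u_\varepsilon(t)-u_\varepsilon(t')|\le|R_t-R_{t'}|\,\|u_\varepsilon\|_\infty+|B_t^\top p_\varepsilon(t)-B_{t'}^\top p_\varepsilon(t')|.
$$

So $u_\varepsilon$ and $\mu_\varepsilon$ are absolutely continuous, and

$$
\dot\mu_\varepsilon=R\dot u_\varepsilon+g_\varepsilon,\qquad g_\varepsilon:=\dot Ru_\varepsilon+\dot B^\top p_\varepsilon+B^\top\dot p_\varepsilon.
$$

Here $g_0\in L^s$ by the adjoint equation, and $\|g_\varepsilon-g_0\|_\infty\to0$ by (i) for the exponent $\infty$. Almost everywhere,

$$
\dot u_\varepsilon\cdot\dot\mu_\varepsilon\le0,\qquad\dot u_0\cdot\dot\mu_0=0. \tag{8}
$$

The inequality follows from (6) by taking difference quotients. For the equality, fix an index $i$ and an interior time at which $u_0$ and $\mu_0$ are differentiable. One of the nonnegative functions $u_0^i,\mu_0^i$ vanishes there, and hence so does its derivative.

Put $G:=1+|g_0|\in L^s$. For small $\varepsilon\ge0$, the inequality in (8) gives $\alpha|\dot u_\varepsilon|\le|g_\varepsilon|\le G$, and so $|\dot e_\varepsilon|\le2G/\alpha$. Subtracting the two relations (8) gives

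$$
\dot e_\varepsilon^\top R\dot e_\varepsilon+\dot e_\varepsilon\cdot(2R\dot u_0+g_0)+\dot u_\varepsilon\cdot(g_\varepsilon-g_0)\le0.
$$

Divide by $G$ and integrate. With the bounded function $\theta:=(2R\dot u_0+g_0)/G$, we obtain

$$
\alpha\int_0^T\frac{|\dot e_\varepsilon|^2}{G}\,dt\le|\langle\dot e_\varepsilon,\theta\rangle|+\alpha^{-1}\|g_\varepsilon-g_0\|_1. \tag{9}
$$

Since $e_\varepsilon\to0$ uniformly, $\langle\dot e_\varepsilon,\chi\rangle\to0$ for every step function $\chi$. This extends to $\chi=\theta$, because step functions are dense in $L^1(G\,dt)$ and $|\dot e_\varepsilon|\le2G/\alpha$. Thus both sides of (9) tend to zero. Every sequence $\varepsilon_k\downarrow0$ therefore has a subsequence along which $\dot e_{\varepsilon_k}\to0$ almost everywhere, and then in $L^s$ by dominated convergence. This proves (iii). □

**Remark.** Theorem 5 contains all of [1, Theorem 13]. Part (i) there consists of our (i) for finite $s$ and our (iii). Part (ii) there is contained in our (i) for $s=\infty$, and part (iii) there is our (ii).

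The expansion requires two more hypotheses. The first weakens the corresponding assumption of [1], which allows only finitely many exceptional times. The second is part of the definition of a barrier in [1].

**Strict complementarity assumption:** *The function $\gamma(t):=\min_i\big(u_0^i(t)+\mu_0^i(t)\big)$ is positive almost everywhere.*

**Curvature assumption:** *The function $\ell$ is $\mathcal C^2$ on $(0,\infty)$, and $\ell''(r)/\ell'(r)\to-\infty$ as $r\downarrow0$.*

Let $P_t$ be the projection of $\mathbb R^m$ that keeps the coordinates with $u_0^i(t)>0$ and sets the others to zero. Let $\widehat w_\varepsilon\in L^2$ be the unique solution of the strongly convex problem

$$
\begin{cases}
\text{Min }\ \tfrac12\displaystyle\int_0^T\big(h^\top Rh+\sigma^\top C\sigma\big)dt+\tfrac12\sigma(T)^\top M\sigma(T),\\[2mm]
\text{s.t. }\ \dot\sigma=A\sigma+B(d_\varepsilon+h),\quad\sigma(0)=0,\quad Ph=h.
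\end{cases}
$$

By (2), its optimality condition is

$$
P\big(R\widehat w_\varepsilon+K(d_\varepsilon+\widehat w_\varepsilon)\big)=0. \tag{10}
$$

**Theorem 6 (Asymptotic expansion).** *Suppose that the strict complementarity and curvature assumptions hold, and let $s\in[1,\infty)$. Then*

$$
u_\varepsilon=u_0+d_\varepsilon+\widehat w_\varepsilon+o(\|Bd_\varepsilon\|_1)\quad\text{in }L^s,
$$

$$
\begin{pmatrix}y_\varepsilon\\ p_\varepsilon\end{pmatrix}=\begin{pmatrix}y_0\\ p_0\end{pmatrix}+\begin{pmatrix}\sigma[d_\varepsilon+\widehat w_\varepsilon]\\ \varsigma[d_\varepsilon+\widehat w_\varepsilon]\end{pmatrix}+o(\|Bd_\varepsilon\|_1)\quad\text{in }W^{1,s}.
$$

*Proof.* Write $\rho:=\|Bd_\varepsilon\|_1$ and $\eta:=\mu_\varepsilon-\lambda_\varepsilon$, and drop the index $\varepsilon$ from $w$ and $\widehat w$. By (1), it suffices to show that $\|w-\widehat w\|_s=o(\rho)$. If $\rho=0$, then $w=\widehat w=0$, so we consider only those $\varepsilon$ for which $\rho>0$. Lemma 4 and (7) give

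$$
\|w\|_\infty+\|\eta\|_\infty\le c\rho. \tag{11}
$$

Fix $t$ and $i$. By (5) and the mean value theorem,

$$
\eta^i(t)=-\varepsilon\ell''(\xi)\,w^i(t)
$$

for some $\xi$ between $u_\varepsilon^i(t)$ and $v_\varepsilon^i(t)$. In particular, $\xi\to u_0^i(t)$. The number $-\varepsilon\ell'(\xi)$ lies between $\mu_\varepsilon^i(t)$ and $\lambda_\varepsilon^i(t)$, so it tends to $\mu_0^i(t)$. For almost every $t$, one of two cases occurs.

- If $u_0^i(t)>0$, then $\varepsilon\ell''(\xi)\to0$. By (11), $\eta^i(t)=o(\rho)$.
- If $\mu_0^i(t)>0$, then $\xi\to0$ and $\varepsilon\ell''(\xi)=\varepsilon\ell'(\xi)\cdot\ell''(\xi)/\ell'(\xi)\to+\infty$. By (11), $w^i(t)=o(\rho)$.

Dominated convergence and (11) now give, for every finite $s$,

$$
\|P\eta\|_s+\|(I-P)w\|_s=o(\rho). \tag{12}
$$

Since $(I-P)\widehat w=0$, it remains to estimate $z:=P(w-\widehat w)$. By (7) and (10), we have $P(R+K)(w-\widehat w)=P\eta$, that is,

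$$
P(R+K)z=\zeta,\qquad\zeta:=P\eta-P(R+K)(I-P)w.
$$

By (12) and (1), $\|\zeta\|_s+\|\zeta\|_2=o(\rho)$. Take the scalar product of the equation with $z=Pz$. After integration this gives $\alpha\|z\|_2\le\|\zeta\|_2$. Pointwise it gives

$$
\alpha|z|\le|\zeta|+|Kz|\le|\zeta|+c\|\zeta\|_2.
$$

Hence $\|z\|_s=o(\rho)$. □

**Remark.** Let $F$ be the optimality mapping of [1], for which $F(y_0,p_0,\varepsilon)=(-Bd_\varepsilon,0,0,0)$. By (10), our correction to $(y_0,p_0)$ is the Newton step $-D_{(y,p)}F(y_0,p_0,0)^{-1}F(y_0,p_0,\varepsilon)$. Our remainder is in particular $o(\|F(y_0,p_0,\varepsilon)\|_s)$. We thus recover [1, Theorem 14], apart from a sign misprint in its statement. The sign used here agrees with [1, Corollary 21], from which that theorem is derived.

## 5 Examples

### 5.1 Logarithmic penalty

Let $\ell(r)=-\log r$. The stationary error can then be determined up to constants, whether or not $R_t$ is diagonal.

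**Lemma 7 (Size of the stationary error).** *For all $t\in[0,T]$ and $\varepsilon>0$,*

$$
c^{-1}\varepsilon\le\big(\gamma(t)+\sqrt\varepsilon\big)\,|d_\varepsilon(t)|\le c\,\varepsilon.
$$

*Proof.* Omit $t$ and the index $\varepsilon$. We have $v=u_0+d$, $\lambda=\mu_0+Rd$ and $v^i\lambda^i=\varepsilon$. Expanding $(v-u_0)\cdot(\lambda-\mu_0)$ gives

$$
d^\top Rd+v\cdot\mu_0+u_0\cdot\lambda=m\varepsilon.
$$

All terms on the left are nonnegative, so $|d|\le c\sqrt\varepsilon$. If $u_0^i=0$, then $\gamma|d^i|\le\mu_0^iv^i\le m\varepsilon$. Otherwise $\mu_0^i=0$, and $\gamma|(Rd)^i|\le u_0^i\lambda^i\le m\varepsilon$. Hence

$$
\alpha\gamma|d|^2\le\gamma\sum_id^i(Rd)^i\le c\varepsilon|d|,
$$

which completes the upper bound. For an index $i$ attaining the minimum in $\gamma$,

$$
\varepsilon=v^i\lambda^i=u_0^i(Rd)^i+\mu_0^id^i+d^i(Rd)^i\le c(\gamma+\sqrt\varepsilon)|d|.\qquad\square
$$

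**Theorem 8 (Logarithmic rates).** *Let $\ell(r)=-\log r$.*

(i) *We have $0\le J_0(u_\varepsilon)-J_0(u_0)\le mT\varepsilon$ and*

$$
\|u_\varepsilon-u_0\|_\infty+\|y_\varepsilon-y_0\|_{1,\infty}+\|p_\varepsilon-p_0\|_{1,\infty}=O(\sqrt\varepsilon).
$$

(ii) *If $\gamma(t)\ge a\operatorname{dist}(t,Z)$ on $[0,T]$ for some $a>0$ and some nonempty finite set $Z$, then*

$$
\|u_\varepsilon-u_0\|_1+\|y_\varepsilon-y_0\|_{1,1}+\|p_\varepsilon-p_0\|_{1,1}=O(\varepsilon|\log\varepsilon|).
$$

*Proof.* The cost estimate is the classical duality gap bound (compare [5, 7]). Indeed, (3) and (5) give

$$
J_0(u_\varepsilon)-J_0(u_0)\le\langle\mu_\varepsilon,u_\varepsilon-u_0\rangle\le\langle\mu_\varepsilon,u_\varepsilon\rangle=mT\varepsilon.
$$

The other estimates follow from Theorem 5(i), Lemma 7 and $\int_0^T(at+\sqrt\varepsilon)^{-1}dt=O(|\log\varepsilon|)$. □

**Remark.** The transversality hypotheses of [1, Theorems 17 and 19] imply the condition in (ii). If $R=I$, then $\gamma=\min_i|q_0^i|$, and the zeros of the $q_0^i$ are assumed there to be simple. In the coupled case, a single index $k$ is degenerate at each zero $t_0$ of $\gamma$. Near $t_0$, eliminating the other coordinates from $Ru_0-\mu_0=Rq_0$ leaves $\widehat R^ku_0^k-\mu_0^k=r^k$. Here $\widehat R^k>0$ is a Schur complement, and $r^k$ is the function assumed in [1] to have a nonzero derivative at $t_0$. In both cases $\gamma$ grows at least linearly away from its finitely many zeros.

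### 5.2 A degenerate problem

Strict complementarity cannot be omitted from Theorem 6. Take the logarithmic penalty with $m=n=T=1$ and $B=R=M=1$, and let all other data vanish. Then $u_0=\mu_0=0$, $d_\varepsilon=\sqrt\varepsilon$ and $\widehat w_\varepsilon=0$. The adjoint state $p_\varepsilon=\int_0^1u_\varepsilon\,dt$ is constant, so $u_\varepsilon$ is constant as well. Relation (5) reads $2u_\varepsilon=\varepsilon/u_\varepsilon$, whence $u_\varepsilon=d_\varepsilon/\sqrt2$. The error is comparable to $d_\varepsilon$, as Theorem 5 asserts, but the remainder in the expansion is not $o(\|Bd_\varepsilon\|_1)$.
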